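# On graphical domination and a sharp dynamical transition for standard CTLNs on nearly complete random graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting dominated nodes from a directed graph $G$ leads to a unique reduced graph $\widetilde G$, and Curto [1] showed that this preserves the fixed points of generalized combinatorial threshold-linear networks (gCTLNs). Here we prove that, on nearly complete random graphs, the reduction also locates a phase transition in the dynamics. Let each edge on $n$ nodes be missing independently with probability $c/n$, and start from firing rates of size $O(1/n)$ chosen independently of the graph. All statements hold with probability tending to one. For $c\le e$, the graph $\widetilde G$ is a clique up to $o(n)$ nodes. Theorem 1 shows that a CTLN with $9\delta\ge4+2\varepsilon$, which includes the standard parameters, then comes arbitrarily close to the fixed point of this clique in a time independent of $n$, and stays close forever. Theorem 2 shows that for $c>e$, any gCTLN with parameters in a fixed compact range, independent of the graph, keeps moving. After an initial transient, its speed is bounded below on every fixed time interval, by a constant that does not depend on the interval. Theorem 3 gives the size of $\widetilde G$ and, for $c<e$, the limiting law of the number of fixed points.

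## 1. Introduction: basic definitions and summary of results

Let $G$ be a simple directed graph on $[n]=\{1,\dots,n\}$. If $j\ne i$ and $j\not\to i$, we write $j\dashv i$ and call $j$ an *inhibitor* of $i$. A gCTLN on $G$ is the system

$$\dot x_i=-x_i+\Big[\sum_jW_{ij}x_j+\theta\Big]_+,\qquad W_{ij}=\begin{cases}-1+\varepsilon_j& \text{if } j\to i,\\-1-\delta_j&\text{if } j\dashv i,\\0&\text{if } j=i,\end{cases}\tag{1.1}$$

with $0<\varepsilon_j<1$ and $\delta_j,\theta>0$. It is a CTLN if $\varepsilon_j=\varepsilon$ and $\delta_j=\delta$ for all $j$. The *standard parameters* are $\varepsilon=1/4$, $\delta=1/2$ [3]. We write $\operatorname{FP}(G)$ for the set of fixed point supports.

**Definition 1.1** ([1, 2]). Node $k$ *dominates* $j$ if $k\dashv j$, $j\to k$, and every inhibitor of $k$ is an inhibitor of $j$.

Curto proved that deleting dominated nodes until none remain gives a graph $\widetilde G$ that is independent of the order of deletion, and that $\operatorname{FP}(G)=\operatorname{FP}(\widetilde G)$ [1, Theorems 1 and 2]. The motivation was the expectation that activity flows to attractors on $\widetilde G$, for which [1] offers simulations but no precise statement. We ask what $\widetilde G$ says about the dynamics of a large random network.

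**Random graphs.** If edges are present independently with probability $p$, a given node dominates another with probability at most $(1-p(1-p))^{n-2}$. Domination is therefore confined to very sparse and very dense graphs. We study the dense end: from now on, each relation $j\dashv i$ holds independently with probability $c/n$, for fixed $c>0$. There, almost all of the reduction is carried out by the following procedure.

**Definition 1.2.** Starting with no labels, apply two rules for as long as possible:

- label a node *on* if all of its inhibitors are off (in particular, if it has none);
- label a node *off* if one of its inhibitors is on.

Let $K$, $D$ and $C$ be the final sets of on, off and unlabelled nodes.

Once the earlier off nodes are deleted, an on node has no inhibitors, so it dominates every node it inhibits. Thus $D$ is removed by domination, and $K$ is a clique of $\widetilde G$. The fixed point of the CTLN on this clique, extended by zero, is

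$$x^K=\frac{\theta}{(1-\varepsilon)|K|+\varepsilon}\,\mathbf 1_K .$$

Define $w$ by $we^w=c$, and let $f(s)=e^{-cs}$. Let $\alpha\le\beta=f(\alpha)$ be the least and greatest fixed points of $f\circ f$. This function has one inflection point, its maximal slope is $c/e$, and its slope at the fixed point $w/c$ is $w^2$. Hence $\alpha=\beta=w/c=e^{-w}$ for $c\le e$, while $\alpha<w/c<\beta$ for $c>e$. In both cases $f(f(s))-s$ is positive on $[0,\alpha)$ and negative just to the right of $\alpha$.

Fix $\lambda\in(0,1/2)$. We call the parameters and initial condition *admissible* if they are independent of $G$ and satisfy

$$\lambda\le\varepsilon_i\le1-\lambda,\qquad\lambda\le\delta_i\le1/\lambda,\qquad0\le x_i(0)\le\theta/(\lambda n).$$

The rest state $x(0)=0$ is allowed. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$, uniformly over admissible choices.

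**Threshold theorems.** Up to $c=e$, the network carries out the domination reduction.

**Theorem 1.** *Let $c\le e$. Consider an admissible CTLN whose fixed parameters satisfy at least one of*

$$\text{(A)}\quad9\delta\ge4+2\varepsilon,\qquad\qquad\text{(B)}\quad\frac{\varepsilon}{\varepsilon+\delta}<(1-w)e^w.$$

*(a) For every $\eta>0$ there is a $T$, independent of $n$, such that w.h.p.*

$$\|x(t)-x^K\|_1+\|\dot x(t)\|_1\le\eta\theta\quad\text{for all }t\ge T.$$

*(b) If $c<e$, then w.h.p. the following holds as $t\to\infty$: $x_j(t)\to0$ for every node $j$ outside $\widetilde G$, and $x(t)\to x^K$ if $\widetilde G$ is a clique.*

Beyond $c=e$ the network does not slow down, and no condition like (A) or (B) is needed.

**Theorem 2.** *Let $c>e$ and $T_0=1+\log(1/\lambda)$. There is an $\eta=\eta(c,\lambda)>0$ such that, for every fixed $T$, an admissible gCTLN satisfies w.h.p.*

$$\|\dot x(t)\|_1\ge\eta\theta\quad\text{for all }t\in[T_0,T].$$

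At these times each $|\dot x_i|$ is $O(\theta/n)$ (Lemma 2.1). So at every moment a positive fraction of the neurons are changing at the largest possible order of speed. Together, the two theorems give an exact threshold.

**Corollary 1.3.** *For admissible CTLNs satisfying (A), and in particular for the standard parameters, $\lim_{t\to\infty}\limsup_{n\to\infty}\mathbb P(\|\dot x(t)\|_1>\eta\theta)=0$ for all $\eta>0$ if and only if $c\le e$.*

The last theorem shows that this is also where $\widetilde G$ stops being essentially the clique $K$.

**Theorem 3.** *(a) For every $c>0$, $|K|/n\to\alpha$ and $|\widetilde G|/n\to\beta$ in probability.*

*(b) Let $c<e$. Then w.h.p. $\widetilde G=G|_{K\cup C}$, and the probability that $\widetilde G$ is a clique tends to $(1-w)e^w$. Moreover, w.h.p. $|\operatorname{FP}(G)|=3^{X}$ for all gCTLN parameters, where $X=X(G)$ converges in law to a Poisson variable of mean $-\frac12\log(1-w^2)$.*

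There are two limitations. In Theorem 2, $T$ is fixed before $n\to\infty$. We do not exclude settling at times that grow with $n$, and we do not prove that the motion is chaotic. We also do not know whether Theorem 1 holds without (A) or (B). Some restriction on $x(0)$ is necessary in Theorem 2, since the network always has a fixed point.

**Earlier work.** Convergence to fixed points is known for symmetric networks [4], and for CTLNs on acyclic graphs or on acyclic graphs feeding a symmetric one [5]. Our graphs belong to none of these classes. The labelling of Definition 1.2 and its threshold $e$ go back to Karp and Sipser [6]; on trees it is the normal game of Holroyd and Martin [7]. Transitions to persistent activity in random networks have long been studied by the methods of statistical physics [8, 9].

The closest work is by Marcus, Turner and Bunin [10]. They predicted a transition at mean degree $e$ for sparse Lotka–Volterra systems, using simulations and a two-copy calculation [11] for a binary stochastic model. They also derived, heuristically, the Poisson cycle counts that underlie Theorem 3(b).

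Proving a transition for the continuous system (1.1) requires two further ideas. First, all neurons share an inhibitory feedback signal whose fluctuations could reactivate dominated nodes. We control it by an a priori bound (Lemma 3.2). Second, the network could settle into a graded state that a binary model cannot see; CTLNs can have stable fixed points that are not cliques [12]. We show that for $c>e$ no approximate fixed point, binary or graded, can be computed locally (Proposition 3.3). This is a uniform version of non-endogeny in the sense of Aldous and Bandyopadhyay [13]. The proof uses their bivariate recursion, and an interpolation in the spirit of Gamarnik and Sudan [14].

**Roadmap.** Section 2 rewrites a gCTLN as a sparse network with one common drive and compares it with a network on a random tree. Section 3 contains the proofs of Theorems 1, 2 and 3.

## 2. Driven networks

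We condition on the parameters and initial condition, and regard them as deterministic. We write $\langle v\rangle=\frac1n\sum_iv_i$, and $N_i$ for the number of inhibitors of $i$.

### 2.1. Mapping gCTLNs to driven networks

Set

$$u=\frac{nx}\theta,\qquad a_i=\varepsilon_i+\delta_i,\qquad S_i=\sum_{j\dashv i}a_ju_j,\qquad h=n\big(1-\langle(1-\varepsilon)u\rangle\big).$$

Then $\|\dot x\|_1=\theta\langle|\dot u|\rangle$, and (1.1) becomes

$$\dot u_i=-u_i+[(1-\varepsilon_i)u_i+h-S_i]_+=\max\{-u_i,\;h-\varepsilon_iu_i-S_i\}.\tag{2.1}$$

We call $h$ the *drive*. Despite the factor $n$ in its definition, it soon becomes bounded and Lipschitz.

**Lemma 2.1.** *There is an $M=M(c,\lambda)$ such that w.h.p., after moving the origin of time forward by at most $T_0$, we have for all $t\ge0$*

$$0<h\le M,\quad|\dot h|\le M,\quad0\le u_i\le M,\quad\langle(1-\varepsilon)u\rangle=1+O(1/n),\quad\langle(1-\varepsilon)\dot u\rangle=O(1/n).$$

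*Moreover $u_i(0)=z_i+\sigma+o(1)$ uniformly in $i$, where $\sigma\in[0,M]$ and the $z_i\in[0,1/\lambda]$ do not depend on $G$.*

*Proof.* W.h.p. at least $e^{-c}n/2$ nodes have no inhibitor, $\langle N\rangle\le2c$, and $\max_iN_i\le\log n$. Assume this.

While $h\le-1/\lambda$, every neuron obeys $\dot u_i=-u_i$. This phase does not depend on $G$ and ends by time $\log(1/\lambda)$. Restart the clock at its end and call the state $z$. Now $-1/\lambda\le h(0)\le n$.

Let $\Psi=\langle(1-\varepsilon)\dot u\rangle$, so that $\dot h=-n\Psi$. If $h\le0$, then $\dot u_i\le-\varepsilon_iu_i$, and so $\dot h\ge n\lambda$. Hence $h>0$ from a time $O(1/n)$ onward. For $h\ge0$, the inequality $\dot u_i\ge-u_i+h\mathbf 1_{N_i=0}$ gives $\Psi\ge\omega h-1$, where $\omega=\lambda e^{-c}/2$. Therefore $h\le1/\omega+ne^{-n\omega t}$. Since $\dot u_i\le[h]_+-\varepsilon_iu_i$, the $u_i$ are uniformly bounded.

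Put $t_0=n^{-1/2}$. For $t\ge t_0/2$, both $h$ and the $\dot u_i$ are bounded. Let $\chi_i$ indicate that the bracket in (2.1) is positive. This holds whenever $N_i=0$, so $\langle(1-\varepsilon)\chi\rangle\ge\omega$. Differentiating (2.1) and using $\langle|\dot S|\rangle=O(\langle N\rangle)$ gives, almost everywhere,

$$\dot\Psi=-\big(1+n\langle(1-\varepsilon)\chi\rangle\big)\Psi+O(1).$$

Thus $\Psi=O(1/n)$ and $\dot h=O(1)$ for $t\ge t_0$.

Finally, $|\dot u_i-[h]_+|=O(1+N_i)$ at all times. So $u_i(t_0)=z_i+\sigma+O(t_0\log n)$, with $\sigma=\int_0^{t_0}[h]_+\,dt=O(1)$. Take $t_0$ as the new origin. ∎

We use this origin of time from now on.

### 2.2. Reduction to a random tree

Consider a Galton–Watson tree with root $o$ and Poisson($c$) offspring. The children of a vertex are its inhibitors. Give each vertex an independent mark $(\varepsilon,\delta,z)$, drawn uniformly from the list $(\varepsilon_i,\delta_i,z_i)_{i\le n}$.

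Given a number $\sigma\in[0,M]$ and an $M$-Lipschitz function $h:[0,T]\to[0,M]$, we solve (2.1) on the tree with initial values $z_v+\sigma$. Here $h$ is prescribed, and $\mathbb E$ averages over the marked tree with $(h,\sigma)$ held fixed. All rates lie in $[0,M']$, where $M'=(M+1)/\lambda$.

**Lemma 2.2.** *The tree system has a solution in which $u_v(t)$ is the same measurable function of the marked subtree at $v$, for every $v$. Fix $T$, and take the pair $(h,\sigma)$ produced by the gCTLN. Then w.h.p., uniformly for $t\le T$,*

$$\langle u\rangle=\mathbb Eu_o+o(1),\qquad\langle\dot u\rangle=\mathbb E\dot u_o+o(1),\qquad\langle|\dot u|\rangle=\mathbb E|\dot u_o|+o(1).$$

*Proof.* The right side of (2.1) is nonincreasing in $u_i$ and 1-Lipschitz in $h-S_i$. Suppose $u$ and $\hat u$ solve (2.1) at all vertices of depth less than $R$, with drives $h$ and $\hat h$. Let $\Delta$ be their largest initial difference plus $T\sup|h-\hat h|$, and let $\bar a=1+1/\lambda$. At these vertices,

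$$|u_v-\hat u_v|(t)\le\Delta+\bar a\int_0^t\sum_{j\dashv v}|u_j-\hat u_j|.$$

Iterating, with $V_k$ the size of generation $k$, gives

$$|u_o-\hat u_o|(t)\le\Delta\sum_{k<R}\frac{(\bar aT)^k}{k!}V_k+M'\frac{(\bar aT)^R}{R!}V_R.\tag{2.2}$$

The right side has mean at most $\Delta e^{\bar acT}+M'(\bar acT)^R/R!$. Applying the same estimate to the children controls $S_o$. In particular, the solutions on the trees truncated at depth $R$ converge almost surely, uniformly on $[0,T]$. Their limit is the required solution.

The marked depth-$R$ inhibitor neighborhoods of two uniform nodes of $G$ can be coupled to two independent trees with probability $1-o(1)$. By Chebyshev's inequality, the average over nodes of a bounded function of this neighborhood is within $o(1)$ of its tree expectation, in probability. We call this the *local law of large numbers*.

The triples $(h,\sigma,t)$ form a compact set, by Arzelà–Ascoli. Choose a finite net in it. Apply the local law to the three quantities computed from the depth-$R$ truncation at each point of the net, and to the error bounds from (2.2), capped at a constant. The three quantities are bounded and Lipschitz in $(u_o,h,S_o)$, and (2.2) applies to every node of $G$ whose neighborhood is a tree. Taking $R$ large and the net fine makes the total error arbitrarily small. The estimate holds for all $(h,\sigma,t)$ at once, so the dependence of $h$ and $\sigma$ on $G$ is harmless. ∎

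## 3. Proofs of threshold theorems

### 3.1. Convergence to the reduced graph

Here $c\le e$, the network is a CTLN, and $a=\varepsilon+\delta$. Define $U$ by

$$\dot U=h-\varepsilon U,\qquad U(0)=M'.$$

Since $\dot u_i\le h-\varepsilon u_i$, we have $u_i\le U\le M'$ on both the graph and the tree. Also $U\ge\langle u\rangle\ge1$ for large $n$.

A node with no inhibitors satisfies the same equation as $U$. If $h\le aU$, a single inhibitor firing at rate $U$ is enough to shut a node off. Our main task is to prove this inequality.

Let $N$ be Poisson($c$), and write $P_k=\mathbb P(N=k)$, $P_{\le k}=\mathbb P(N\le k)$, and so on.

**Lemma 3.1.** *For $0<c\le e$,*

$$A:=e^w(P_{\le3}-wP_{\le2})>\frac35,\qquad B:=P_{\ge4}\,\frac{1-e^{w-c}}{1-e^{-c}}<\frac4{15}.$$

*Proof.* Both $P_{\ge4}/P_{\ge1}$ and $c-w=w(e^w-1)$ increase with $w$. So $B$ is largest at $w=1$, where it equals $0.2547\ldots$

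Put $y=e^w$. Using $\partial_cP_{\le k}=-P_k$ and $dc/dw=(1+w)y$, we find

$$\frac{dA}{dw}=P_3\Big[y+(1+w)y(3-y)-\Big(3+\frac6c+\frac6{c^2}\Big)\Big].$$

The last parenthesis exceeds $6$ for $c\le e$. If $y\le2$, then $1+w\le y$ bounds the other terms by $y+y^2(3-y)\le6$. If $2\le y\le e$, then $1+w\le2$ bounds them by $7y-2y^2\le6$. So $A$ is smallest at $w=1$, where it equals $e^{4-e}/6=0.6004\ldots$ ∎

**Lemma 3.2.** *Assume (A) or (B). There is a constant $T_1$ such that, for every fixed $T$, w.h.p. $h<aU$ on $[T_1,T]$.*

*Proof.* On the tree, put

$$r_v=u_v/U\in[0,1],\qquad\kappa=h/U,\qquad\rho=\mathbb Er_o,\qquad s=\sum_{v\dashv o}r_v.$$

By Lemmas 2.1 and 2.2, w.h.p. and uniformly on $[0,T]$,

$$\mathbb E\max\{-r_o,\;\kappa-\varepsilon r_o-as\}=o(1),\qquad\rho=\frac1{(1-\varepsilon)U}+o(1).\tag{3.1}$$

Fix a small $\zeta>0$. We first show that $\rho$ falls to at most $\alpha+3\zeta$. The maximum in (3.1) is at most $[\kappa-as]_+-\varepsilon r_o$. If $\kappa\le a$, then

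$$[\kappa-as]_+\le\kappa[1-s]_+\le\kappa\prod_{v\dashv o}(1-r_v).$$

The children are independent copies of the root, so the product has mean $e^{-c\rho}$. Hence, in all cases,

$$\kappa\ge\min\{a,\;\varepsilon\rho e^{c\rho}\}-o(1).$$

Since $\alpha e^{c\alpha}=1$, the growth rate $\dot U/U=\kappa-\varepsilon$ is at least $\frac12\min\{\delta,\varepsilon\zeta\}$ whenever $\rho\ge\alpha+\zeta$. As $1\le U\le M'$, the quantity $1/((1-\varepsilon)U)$ becomes at most $\alpha+2\zeta$ by a time $T_1$ independent of $n$ and $T$. It cannot cross this level again before time $T$. Thus $\rho\le\alpha+3\zeta$ on $[T_1,T]$.

If the root has no children, then $U-u_o\le M'e^{-\varepsilon t}$. Enlarging $T_1$, we may therefore also assume $\mathbb E[r_o\mid N_o=0]\ge1-\zeta$.

Now suppose that $\kappa\ge a$ at some time in $[T_1,T]$. Taking the second entry of the maximum, the expectation in (3.1) is at least

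$$a-(\varepsilon+ac)\rho\ge a(1-w)-\varepsilon e^{-w}-O(\zeta).$$

Under (B) this is a positive constant for small $\zeta$, a contradiction.

Under (A), take the second entry when $N_o\le3$ and the first entry otherwise. The expectation is then at least

$$aP_{\le3}-ac\rho P_{\le2}-\varepsilon\rho-(1-\varepsilon)\,\mathbb E[r_o;\,N_o\ge4].\tag{3.2}$$

By comparison for scalar differential equations, adding a child can only lower $u_o$. So $\mathbb E[r_o\mid N_o=k]$ is nonincreasing in $k$, and

$$\mathbb E[r_o;\,N_o\ge4]\le P_{\ge4}\,\mathbb E[r_o\mid N_o\ge1]\le P_{\ge4}\frac{\rho-(1-\zeta)e^{-c}}{1-e^{-c}}\le\alpha B+O(\zeta).$$

Hence (3.2) is at least $\alpha\big(aA-\varepsilon-(1-\varepsilon)B\big)-O(\zeta)$. By Lemma 3.1,

$$aA-\varepsilon-(1-\varepsilon)B>\frac{9\delta-4-2\varepsilon}{15}\ge0.$$

For small $\zeta$ this again contradicts (3.1). ∎

The tree describes only bounded times. To go further, we show that once most nodes are near their predicted values, the inequality $h<aU$ maintains itself.

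*Proof of Theorem 1.* Perform the labelling in parallel rounds. For $i\in K$, let $d_i=U-u_i$ and let $I(i)$ be the set of its inhibitors. For $i\in D$, let $d_i=u_i$ and let $I(i)$ consist of one inhibitor that was labelled on in an earlier round. Then $0\le d_i\le M'$. Whenever $h\le aU$, equation (2.1) gives

$$\dot d_i\le-\varepsilon d_i+a\sum_{j\in I(i)}d_j\qquad(i\in K\cup D).\tag{3.3}$$

This system is triangular. Let $V_k(i)$ count the $\dashv$-walks of length $k$ ending at $i$. If $i$ is labelled within $R$ rounds and $h\le aU$ on $[T_1,T_1+t]$, induction on the round gives

$$d_i(T_1+t)\le M'e^{-\varepsilon t}\sum_{k<R}\frac{(at)^k}{k!}V_k(i).\tag{3.4}$$

On the tree, let $\alpha_R$ and $\beta_R$ be the probabilities that after $R$ rounds the root is on, respectively not off. Then $\alpha_0=0$, $\beta_0=1$, $\alpha_R=f(\beta_{R-1})$ and $\beta_R=f(\alpha_{R-1})$. Both sequences tend to $\alpha$, because $c\le e$.

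Fix a new small $\zeta>0$. Let $L$ be the set of nodes that are labelled within $R$ rounds and satisfy $\sum_{k\le R}V_k(i)\le R'$. For large constants $R$ and $R'$, the local law gives $|L|\ge(1-\zeta)n$ w.h.p. By (3.4), there is a constant $T_2>T_1$ with the following property: if $t\ge T_2$ and $h\le aU$ on $[T_1,t]$, then $d_i+\sum_{j\in I(i)}d_j\le\zeta$ at time $t$ for every $i\in L$.

At such a time,

$$\dot u_i=h-\varepsilon U+O(\zeta)\ \text{ on }K\cap L,\qquad\dot u_i=O(\zeta)\ \text{ on }D\cap L,\qquad\dot u_i=O(1)\ \text{ elsewhere},$$

with constants independent of $\zeta$. The set $K\cap L$ contains all nodes without inhibitors, so it has at least $e^{-c}n/2$ elements. Since $\langle\dot u\rangle=O(1/n)$, we conclude that

$$h=\varepsilon U+O(\zeta)<aU,\qquad\langle|\dot u|\rangle=O(\zeta),\qquad\langle|u-U\mathbf 1_K|\rangle=O(\zeta).\tag{3.5}$$

By Lemma 3.2, w.h.p. $h<aU$ on $[T_1,T_2]$. By (3.5), there is no first later time at which $h=aU$. So (3.5) holds for all $t\ge T_2$. Together with $(1-\varepsilon)\langle u\rangle=1+O(1/n)$, this proves (a).

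Now (3.4) holds for all times, so $d_i\to0$ for every labelled node. If $C=\emptyset$, then

$$\dot U=n-\big((1-\varepsilon)|K|+\varepsilon\big)U+o(1)\quad\text{as }t\to\infty,$$

and hence $x\to x^K$. Part (b) follows from the identity $\widetilde G=G|_{K\cup C}$, proved in Section 3.4. This graph is a clique only if $C=\emptyset$, since each node of $C$ has an inhibitor in $C$. ∎

### 3.2. Approximate fixed points on the tree

Define the *gain* of node $i$ to be $g_i=a_i/\varepsilon_i$. Admissible gains lie in $[g_0,g_1]=[1+\lambda,\,1+\lambda^{-2}]$. Put

$$\phi_g(s)=\min\{1,\;g[1-s]_+\}.$$

A fixed point of the gCTLN satisfies $\varepsilon_iu_i=[h-S_i]_+$. Here $h>0$, since otherwise $u=0$ and $h=n$. The variables $Z_i=\min\{1,a_iu_i/h\}$ therefore solve

$$Z_i=\phi_{g_i}\Big(\sum_{j\dashv i}Z_j\Big).\tag{3.6}$$

Conversely, a solution of (3.6) determines $u_i/h=[1-\sum_{j\dashv i}Z_j]_+/\varepsilon_i$, and the definition of $h$ then fixes the scale. This is a bijection that preserves supports.

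Give the Poisson($c$) tree i.i.d. marks that include a gain in $[g_0,g_1]$. A *rule* is a measurable function from marked rooted trees to $[0,1]$. Let $Z_v$ be its value on the subtree at $v$. The *defect* of the rule is

$$\mathbb E\Big|Z_o-\phi_{g_o}\Big(\sum_{v\dashv o}Z_v\Big)\Big|.$$

**Proposition 3.3.** *If $c>e$, there is an $\eta_0=\eta_0(c,g_0,g_1)>0$ such that every rule, for every law of the marks, has defect at least $\eta_0$.*

The idea is that a rule barely changes when the distant part of the tree is resampled, whereas (3.6) amplifies rare disagreements.

To prepare, fix a law for the gain $g$, and a law $\mu$ on $[0,1]$ that is *invariant*. This means that $\phi_g(Z_1+\dots+Z_N)$ has law $\mu$ when the $Z_i$ have law $\mu$ and all variables are independent. Place i.i.d. values of law $\mu$ at depth $L$ and compute upward by (3.6). The resulting laws are consistent in $L$, so they define a process $(Z_v)$ on the whole tree in which every subtree has the same law.

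The *leading path* $o=v_0,v_1,\dots$ always moves to the child of largest value, with ties broken by independent uniform labels. Let $\Gamma_i=g_{v_0}\cdots g_{v_{i-1}}$. We call the path *good to depth $j$* if

$$0<Z_{v_i}<1\ \text{ for all }i\le j,\qquad\Gamma_iZ_{v_i}\ge Z_o\ \text{ for all even }i\le j.$$

**Lemma 3.4.** *(i) If $\mu((0,1))>0$, then with positive probability the leading path is good to every depth.*

*(ii) Suppose the path is good to an even depth $j$. Attach to $v_j$ an extra child of value at least $g_0^{-j}$, and recompute the values. Then the root has value $0$.*

*Proof.* (i) If $0<Z_v<1$, the values of the children of $v$ have sum in $(1-1/g_0,1)$. The largest therefore lies in $[(1-1/g_0)/N_v,\,1)$. By Borel–Cantelli, almost surely every vertex of large depth $i$ has at most $i$ children. So on the event $0<Z_o<1$ the path is infinite, and $\Gamma_iZ_{v_i}\to\infty$.

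Let $i_0$ minimize $\Gamma_iZ_{v_i}$ over even $i$. The leading path of the subtree at $v_{i_0}$ is good to every depth. There are countably many vertices and all subtrees have the same law, so this property has positive probability at the root.

(ii) Let $\hat Z$ denote the new values. We claim that $\hat Z_{v_i}\le Z_{v_i}-Z_o/\Gamma_i$ for all even $i\le j$. The right side is nonnegative because the path is good.

For $i=j$, the claim follows from $\hat Z_{v_j}\le[Z_{v_j}-g_0^{-j}]_+$. Suppose it holds for some $i\ge2$. If $\hat Z_{v_{i-1}}=1$, then $\hat Z_{v_{i-2}}=0$. Otherwise $\hat Z_{v_{i-1}}\ge Z_{v_{i-1}}+Z_o/\Gamma_{i-1}$, and so $\hat Z_{v_{i-2}}\le[Z_{v_{i-2}}-Z_o/\Gamma_{i-2}]_+$. In both cases the claim holds for $i-2$. At $i=0$ it gives $\hat Z_o=0$. ∎

Next we run two copies on the same tree. Let $\Pi$ be the set of symmetric laws of pairs $(Z,Z')$ with both marginals $\mu$. For $\pi\in\Pi$, let $\Phi\pi\in\Pi$ be the law of

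$$\Big(\phi_g\Big(\sum_{i\le N}Z_i\Big),\ \phi_g\Big(\sum_{i\le N}Z_i'\Big)\Big),$$

where the pairs $(Z_i,Z_i')$ are i.i.d. with law $\pi$. Considering a root with exactly one child gives

$$(\Phi\pi)\{(0,1)\}\ge ce^{-c}\,\pi\{(0,1)\}.\tag{3.7}$$

**Lemma 3.5.** *Let $c>e$. There are $\xi\in(0,1]$, $m_0>0$ and $J\ge1$ with the following property. Write $m(\pi)=\pi(Z=0,\,Z'\ge\xi)$. If $\pi_0\in\Pi$, $\pi_i=\Phi^i\pi_0$ and $m(\pi_J)\le m_0$, then*

$$m(\pi_J)\ge2\min_{i<J}m(\pi_i).$$

*Proof.* Let $\bar m(\pi)=\pi(Z=0<Z')$, so $m\le\bar m$. We first observe that, for any fixed $\xi$ and $J$, taking $m_0$ small makes $\max_{i<J}\bar m(\pi_i)$ as small as we like.

Indeed, suppose $\bar m(\pi_i)\ge\zeta$. Choose an integer $k$ with $\mu((0,1/k))\le\zeta/2$. A root with exactly $k$ children, each having $Z\ge1/k$ and $Z'=0$, has value $(0,1)$. Hence $\pi_{i+1}\{(0,1)\}\ge e^{-c}(c\zeta/2)^k/k!$. By (3.7), this bounds $m(\pi_J)$ below, independently of $\pi_0$.

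*Binary case: $\mu((0,1))=0$.* This is the calculation of [10]. Invariance gives $\mu\{1\}=f(\mu\{1\})$, so $\mu\{1\}=w/c$. Take $\xi=1$. The root has value $(1,1)$ exactly when no child has a coordinate equal to $1$. Therefore

$$m(\Phi\pi)=\frac wc\big(1-e^{-c\,m(\pi)}\big).$$

This map has slope $w>1$ at $0$. Choose $J$ with $w^J>2$, and then $m_0$ small.

*Graded case: $\mu((0,1))>0$.* Let $4p>0$ be the probability in Lemma 3.4(i). Choose $\xi$ with $\mu((0,\xi))\le p/2$. Choose $J$ so that

$$\mathcal J=\{j<J:\ j\text{ even},\ g_0^{-j}\le\xi\}$$

has at least $2/(pc)$ elements. Put i.i.d. pairs of law $\pi_0$ at depth $J$ and compute upward. A vertex of depth $i$ then has law $\pi_{J-i}$.

For $j\in\mathcal J$, let $E_j$ be the event that the leading path of the first copy is good to depth $j$, that $Z'_o\ge\xi$, and that $Z'_{v_i}>0$ for $1\le i\le j$. For small $m_0$, a union bound gives

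$$\mathbb P(E_j)\ge4p-2\mu((0,\xi))-m(\pi_J)-\sum_{i=1}^Jc^i\,\bar m(\pi_{J-i})\ge2p.$$

Call a vertex $y$ of depth $j+1$, with $j\in\mathcal J$, a *trigger* if

- $Z_y\ge\xi$ and $Z'_y=0$; and
- after the subtree at $y$ is deleted and the values are recomputed, $E_j$ holds and $v_j$ is the former parent of $y$.

Deleting a trigger does not change the second copy. So by Lemma 3.4(ii), the presence of a trigger forces $Z_o=0$ and $Z'_o\ge\xi$.

Let $Y$ be the number of triggers, and put $q=\sum_{j\in\mathcal J}m(\pi_{J-j-1})$. The subtrees attached to a vertex form a Poisson process of total intensity $c$. By the Mecke formula [15], the expected sum over its children, with the chosen child deleted, equals $c$ times the expectation with an independent extra child. Consequently

$$\mathbb EY=\sum_{j\in\mathcal J}c\,m(\pi_{J-j-1})\,\mathbb P(E_j)\ge2pc\,q.$$

No trigger is an ancestor of another, because a trigger has $Z'=0$ while all its ancestors have $Z'>0$. Distinct triggers thus have disjoint subtrees, and values on disjoint subtrees are independent. It follows that $\mathbb E[Y(Y-1)]\le C_Jq^2$, where $C_J$ is the second moment of the size of the depth-$J$ tree. For small $m_0$ we have $C_Jq\le pc$, and so

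$$m(\pi_J)\ge\mathbb P(Y\ge1)\ge\mathbb EY-\mathbb E[Y(Y-1)]\ge pc\,q\ge2\min_{i<J}m(\pi_i).\qquad∎$$

*Proof of Proposition 3.3.* Suppose there is a sequence of mark laws and rules, indexed by $k$, whose defects tend to $0$. Pass to a subsequence along which the laws of $g_o$ and of $Z_o$ converge weakly. The limit $\mu$ of the latter is invariant for the limiting gain law. Take $\xi,m_0,J$ from Lemma 3.5.

Evaluate rule $k$ on two trees that share the marks and offspring numbers of all vertices of depth less than $L$, and are otherwise independent. Let $\pi_{k,L}$ be the joint law of the two values. Then $\pi_{k,0}$ is a product measure. As $L\to\infty$, martingale convergence shows that $\pi_{k,L}$ tends to the diagonal coupling.

In the construction of $\pi_{k,L+1}$, the pairs at the children of the root are i.i.d. with law $\pi_{k,L}$. Each root value differs in mean from the right side of (3.6) by the defect. Hence, for any sequence $L_k$,

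$$\pi_{k,L_k}\to\pi\quad\Longrightarrow\quad\pi\in\Pi\ \text{ and }\ \pi_{k,L_k+1}\to\Phi\pi.\tag{3.8}$$

The law $\mu$ has atoms at $1$ and at $0$, coming from leaves and their parents. By (3.7), we can choose $0<m_1<m_0/2$ with $m(\Phi^i(\mu\otimes\mu))>2m_1$ for $0\le i\le J$. Approximating $\mathbf 1_{\{0\}}$ and $\mathbf 1_{[\xi,1]}$ in $L^1(\mu)$, we can also choose a continuous $F:[0,1]^2\to[0,1]$ with

$$\Big|\int F\,d\pi-m(\pi)\Big|\le\frac{m_1}{10}\quad\text{for all }\pi\in\Pi.$$

For large $k$, the integral $\int F\,d\pi_{k,L}$ exceeds $m_1$ for all $L\le J$. Its limit as $L\to\infty$ is less than $m_1$, since $m$ vanishes on the diagonal coupling. Let $L_k>J$ be the first index at which it is at most $m_1$.

Along a further subsequence, $\pi_{k,L_k-J}\to\pi_0\in\Pi$. By (3.8), the iterates $\pi_i=\Phi^i\pi_0$ satisfy $m(\pi_i)\ge0.9\,m_1$ for $i<J$, and $m(\pi_J)\le1.1\,m_1$. This contradicts Lemma 3.5. ∎

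### 3.3. Application to persistent activity

*Proof of Theorem 2.* Take $\eta=\min\{\lambda/8,\ \lambda\eta_0/(5g_1)\}$, and work on the events of Lemmas 2.1 and 2.2. Suppose that $\langle|\dot u|\rangle<\eta$ at some time $t\le T$.

For $u\ge0$ and real $y$, we have $|\max\{-u,y\}|\ge|\max\{-\varepsilon u,y\}|$. Applying this to (2.1) on the tree gives

$$\mathbb E\big|\varepsilon_ou_o-[h-S_o]_+\big|\le\mathbb E|\dot u_o|\le2\eta.$$

Since $\mathbb Eu_o\ge1-o(1)$, this forces $h(t)\ge\lambda/2$. By Lemma 2.2, the formula $Z_v=\min\{1,\,a_vu_v(t)/h(t)\}$ defines a rule. Because $[1-S_o/h]_+=[1-\sum_{v\dashv o}Z_v]_+$, its defect is at most

$$\frac{2g_1\eta}{h(t)}\le\frac{4g_1\eta}\lambda<\eta_0.$$

This contradicts Proposition 3.3. ∎

### 3.4. Structure of the reduced graph

We need to know that the labelling is insensitive to small modifications. To *freeze* a set $Q$ means to declare each of its nodes permanently on, off or unlabelled, and to apply Definition 1.2 only outside $Q$. Let $K^Q$ and $D^Q$ be the resulting on and off sets. The proof below adapts the one-at-a-time exposure used for bootstrap percolation in [16].

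**Lemma 3.6.** *For every $\eta>0$ there is a $\gamma>0$ such that, for large $n$, with probability at least $1-e^{-\gamma n}$, every freezing with $|Q|\le\gamma n$ satisfies*

$$\big||K^Q|-\alpha n\big|\le\eta n,\qquad\big||D^Q|-(1-\beta)n\big|\le\eta n.$$

*Proof.* First allow loops $i\dashv i$ with probability $c/n$, so that the matrix $(\mathbf 1_{j\dashv i})_{ij}$ has i.i.d. entries. Fix a freezing.

Process the labelled nodes one at a time, least index first. Move the column of an on node to the leftmost free position, and that of an off node to the rightmost free position. An unfrozen node becomes off when its row has a $1$ in a column placed on the left. It becomes on when all its $1$'s lie in columns placed on the right. At the end, put the remaining columns in the middle, in order.

Each step uses only the row sums and the columns already placed. The procedure can therefore be replayed from the rearranged matrix. So the rearrangement is a bijection that preserves the number of $1$'s, and the rearranged matrix again has i.i.d. entries.

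Fix $\zeta>0$. By Hoeffding's inequality, outside an event of probability $2(n+1)e^{-2\zeta^2n}$, the following holds for every $k$: the number of rows vanishing in the first $k$ columns is within $2\zeta n$ of $nf(k/n)$. Suppose $|Q|\le\zeta n$, and that $sn$ on nodes and $s'n$ off nodes have been processed. Only labelled nodes are processed, so

$$s\le f(1-s')+O(\zeta),\qquad s'\le1-f(s)+O(\zeta).$$

At termination, both are equalities up to $O(\zeta)$. Thus $s\le f(f(s))+O(\zeta)$ throughout, with approximate equality at the end. Since $s$ grows from $0$ in steps of $1/n$, it ends arbitrarily close to $\alpha$ when $\zeta$ is small. Then $s'$ ends close to $1-\beta$. For small $\gamma$, a union bound covers all freezings with $|Q|\le2\gamma n$.

To remove the loops, additionally freeze each looped node at its final label in the loopless graph. This reproduces the loopless outcome. The probability of more than $\gamma n$ loops is superexponentially small. ∎

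*Proof of Theorem 3.* (a) Lemma 3.6 with $Q=\emptyset$ gives the sizes of $K$ and $D$. We must show that the full reduction removes only $o(n)$ nodes beyond $D$.

Let $Q$ consist of the removed nodes $j$ that lie in a triangle $i\dashv k\dashv j$, $i\dashv j$. Then $\mathbb E|Q|\le c^3$. Freeze $Q$ as off. We claim that every removed node lies in $D^Q$, by induction along the reduction.

Suppose $j$ is removed because $k$ dominates it. If $k$ still has an inhibitor, then $j\in Q$. Otherwise $k$ can never be dominated, so $k\notin Q$. All inhibitors of $k$ lie in $D^Q$ by induction, so $k\in K^Q$ and $j\in D^Q$. The removed set thus lies between $D$ and $D^Q$, and Lemma 3.6 proves (a).

(b) In this part, arcs, paths and cycles refer to $\dashv$ and are directed. Fix a set $Q$ of $\ell\le\lceil\log^2n\rceil$ nodes, and $k$ possible arcs inside it. Freeze $Q$ as unlabelled. Then $K^Q$ depends only on the arcs into nodes outside $Q$.

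If $Q\subseteq C$, no node of $K^Q$ inhibits a node of $Q$. The converse holds when every node of $Q$ has an inhibitor in $Q$. Therefore

$$\mathbb P(\text{the }k\text{ arcs are present and }Q\subseteq C)\le(c/n)^k\;\mathbb E\,(1-c/n)^{\ell|K^Q|},\tag{3.9}$$

with equality when the arcs form disjoint cycles covering $Q$. Choose $w<w'<1$. By Lemma 3.6, the expectation is at most $2(w'/c)^\ell$ for large $n$, and it tends to $(w/c)^\ell$ for fixed $\ell$. This has three consequences.

1. The expected number of paths in $C$ with $\lceil\log^2n\rceil$ nodes tends to $0$.
2. The expected number of shorter paths in $C$ with two additional arcs among their nodes is $O\big(n^{-1}\sum_\ell\ell^4w'^\ell\big)=o(1)$.
3. The numbers of cycles in $C$ of lengths $\ell=2,3,\dots$ converge jointly to independent Poisson variables of means $w^\ell/\ell$. Indeed, the factorial moments converge by (3.9), since overlapping cycles contribute $O(1/n)$. Long cycles are negligible by item 1 and the summable bound $2w'^\ell$.

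So w.h.p. $C$ contains no path with two additional arcs. Assume this. Every node of $C$ has an inhibitor in $C$, so any path in $C$ can be extended backward until a node repeats, which supplies one additional arc. Hence $C$ contains no triangle as in (a). For the same reason, a node on a cycle in $C$ has no inhibitor in $C$ other than its predecessor.

All arcs within $K\cup C$ lie in $C$, so a domination in $G|_{K\cup C}$ would require such a triangle. Thus $\widetilde G=G|_{K\cup C}$. It is a clique exactly when $C$ has no cycle, which has limiting probability

$$\exp\Big(-\sum_{\ell\ge2}\frac{w^\ell}\ell\Big)=(1-w)e^w.$$

It remains to count the solutions of (3.6). By induction along the labelling, every solution equals $1$ on $K$ and $0$ on $D$. Each cycle in $C$ is then a closed subsystem, and the cycles determine the remaining values.

Compose the maps $\phi_{g_i}$ around a cycle. The result is a monotone map of $[0,1]$ onto itself. It is constant near both endpoints, and affine in between with slope of absolute value $\prod g_i>1$. On an odd cycle it is decreasing and has one fixed point. On an even cycle it is increasing and has three. Two of these give the alternating $0/1$ patterns and the third is positive on the whole cycle, so their supports differ.

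Hence $|\operatorname{FP}(G)|=3^X$, where $X$ is the number of even cycles in $C$. By item 3, $X$ is asymptotically Poisson with mean $\sum_{k\ge1}w^{2k}/(2k)=-\frac12\log(1-w^2)$. ∎

## References

[1] C. Curto. On graphical domination for threshold-linear networks with recurrent excitation and global inhibition. arXiv:2510.05098, 2025.

[2] C. Curto, J. Geneson, and K. Morrison. Fixed points of competitive threshold-linear networks. *Neural Comput.*, 31(1):94–155, 2019.

[3] K. Morrison, A. Degeratu, V. Itskov, and C. Curto. Diversity of emergent dynamics in competitive threshold-linear networks. *SIAM J. Appl. Dyn. Syst.*, 2024.

[4] R. Hahnloser, H. S. Seung, and J.-J. Slotine. Permitted and forbidden sets in symmetric threshold-linear networks. *Neural Comput.*, 15(3):621–638, 2003.

[5] C. Lienkaemper. *Combinatorial geometry of neural codes, neural data analysis, and neural networks.* PhD thesis, Pennsylvania State University, 2022. arXiv:2209.07583.

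[6] R. M. Karp and M. Sipser. Maximum matchings in sparse random graphs. *Proc. 22nd FOCS*, 364–375, 1981.

[7] A. E. Holroyd and J. B. Martin. Galton–Watson games. arXiv:1904.04150, 2019.

[8] H. Sompolinsky, A. Crisanti, and H. J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.*, 61(3):259–262, 1988.

[9] F. L. Metz. Dynamical mean-field theory of complex systems on sparse directed networks. arXiv:2406.06346, 2024.

[10] S. Marcus, A. M. Turner, and G. Bunin. Local and extensive fluctuations in sparsely-interacting ecological communities. arXiv:2308.01828, 2023.

[11] B. Derrida and Y. Pomeau. Random networks of automata: a simple annealed approximation. *Europhys. Lett.*, 1(2):45–49, 1986.

[12] J. Geneson. A six-neuron counterexample to the target-free clique conjecture. arXiv:2607.21396, 2026.

[13] D. J. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. *Ann. Appl. Probab.*, 15(2):1047–1110, 2005.

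[14] D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. *Ann. Probab.*, 45(4):2353–2376, 2017.

[15] G. Last and M. Penrose. *Lectures on the Poisson Process*, Theorem 4.1. Cambridge University Press, 2017.

[16] S. Janson, T. Łuczak, T. Turova, and T. Vallier. Bootstrap percolation on the random graph $G_{n,p}$. *Ann. Appl. Probab.*, 22(5):1989–2047, 2012.
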